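\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{On the exact expressive power of Generative Adversarial Networks with a high dimensional prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Lipschitz generator cannot turn a Gaussian prior into a heavy tailed distribution. We ask which distributions on $\R^d$ can be generated when the Lipschitz constant and the law $\mu$ of the i.i.d.\ latent coordinates are fixed and the latent dimension is free. The answer is governed by the Poincar\'e constant $\sigma^2$ of $\mu$. If $\sigma$ is infinite, as it is for some bounded priors, every distribution can be approached and every positive continuous density can be generated exactly. If $\sigma$ is finite and the extremes of $\mu$ obey Gnedenko's law of large numbers, the limits of $1$-Lipschitz generators are exactly the $1$-Lipschitz images of the prior together with independent Gaussian noise of variance $\sigma^2$. When no latent coordinate is influential, only the Gaussian noise remains. The condition on the extremes is necessary for both statements.
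\end{abstract}

\section{Introduction}

The generator of a GAN is a Lipschitz function of a latent vector with i.i.d.\ coordinates, so it inherits the concentration properties of this vector. Heavy tails have been ruled out in this way for Gaussian, log-concave and related priors (see \cite{Wiese}, \cite{Huster} and \cite{Tam}). Oriol and Miot \cite{Oriol} show that a prior with density proportional to $|x|^ke^{-|x|^2/2}$ never yields a positive tail index, and they ask for the thinnest prior able to simulate heavy tails. These results give necessary conditions on the output. They do not say what a given prior can generate.

Here we fix the Lipschitz constant and the law $\mu$ of one latent coordinate, we leave the latent dimension free, and we describe the generated distributions with no loss in the constant. There are three cases, separated by the Poincar\'e constant $\sigma^2$ of $\mu$ and by a condition from Extreme Value Theory.
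\begin{itemize}
\item[-] If $\sigma=\infty$ there is no limitation (Theorem \ref{thm:universal}). For instance the Cauchy distribution is exactly a $1$-Lipschitz image of a sequence of coin flips.
\item[-] If $\sigma<\infty$ and the overshoot above a high threshold tends to zero, the only new randomness created by high dimension is Gaussian noise of variance $\sigma^2$ (Theorem \ref{thm:main}). This is our main result, a central limit theorem for arbitrary Lipschitz maps.
\item[-] In the remaining case, which contains the Laplace prior, the extremes of the latent coordinates survive in the limit and the Gaussian description always fails.
\end{itemize}

The closest earlier results are of two kinds. The first concerns scalar deviations. A Poincar\'e inequality implies dimension free concentration \cite{GromovMilman}, with a Gaussian regime for functions with small partial derivatives \cite{BobkovLedoux}. Gozlan, Roberto and Samson \cite{GRS} proved that it is also necessary for dimension free concentration. The second concerns polynomials. The invariance principle \cite{MOO} replaces the inputs of a multilinear polynomial of low degree and small influences by Gaussians, and Herry, Malicet and Poly \cite{HMP} identify the limits in law of polynomials of bounded degree. The Gaussian functions obtained there carry no Lipschitz bound. Our task is to recover this bound pointwise, for vector valued maps and with the exact constant, for priors which need not satisfy any hypercontractive inequality. To our knowledge Theorem \ref{thm:main} is new even for the Gaussian prior, where it says that the $1$-Lipschitz images in $\R^d$ of a Gaussian sequence form a weakly closed set.\\

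\underline{Notations}. The following are used throughout:
\begin{itemize}
\item[-] $\mu$ is a probability measure on $\R$ which is not a point mass, and $X=(X_1,X_2,\dots)$ is i.i.d.\ with law $\mu$,
\item[-] $Z=(Z_1,Z_2,\dots)$ is i.i.d.\ standard Gaussian and independent of $X$, and $\Psi$ is the distribution function of $Z_1$,
\item[-] $\sigma\in(0,\infty]$ is the least constant such that $\Var_\mu(g)\le\sigma^2\int g'^2d\mu$ for all Lipschitz $g$ of class $\mathcal C^1$,
\item[-] $|\cdot|$ is the Euclidean norm, to which all Lipschitz constants refer, and $\norm{\cdot}_p$ is the $L^p$ norm,
\item[-] $\E_A$ integrates the coordinates in the set $A$, $\Delta_i=\mathrm{Id}-\E_{\{i\}}$ and $\Delta_A=\prod_{i\in A}\Delta_i$,
\item[-] $\Inf_i(f)=\norm{\Delta_if}_2^2$ is the influence of coordinate $i$. It is half the mean square change of $f$ when $X_i$ is resampled, so $\Inf_i(h\circ f)\le L^2\Inf_i(f)$ if $h$ is $L$-Lipschitz,
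\item[-] $\D(\mathcal H_\xi)$ is the maximum domain of attraction with tail index $\xi$.
\end{itemize}

\section{Universality through the failure of the Poincar\'e inequality}

In this section we show that every prior can imitate Gaussian noise of any variance below $\sigma^2$, and we deduce that a prior with $\sigma=\infty$ is universal.

\begin{definition}
An $L$-Lipschitz generator on a countable family of independent real variables is a limit in probability of $L$-Lipschitz functions of finitely many of them, with values in $\R^d$.
\end{definition}

Taking an almost surely convergent subsequence, such a generator satisfies $|F(x)-F(x')|\le L(\sum_i(x_i-x_i')^2)^{1/2}$ for all $x,x'$ in a set of full measure. Limits in probability of $L$-Lipschitz generators are $L$-Lipschitz generators. Limits in law are the object of this paper.

\begin{definition}
$\G_d(\mu)$ is the set of weak limits of the laws of $f_n(X_1,\dots,X_{N_n})$, where the $N_n$ are arbitrary and the $f_n:\R^{N_n}\to\R^d$ are $1$-Lipschitz. The subset $\W_d(\mu)$ of \emph{wide} limits is obtained by also requiring $\max_i\Inf_i(f_n)\to0$.
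\end{definition}

Both sets are weakly closed, by a diagonal argument. A typical wide limit comes from networks $h_n(M_nx)$, where $h_n$ and the matrix $M_n$ are $1$-Lipschitz and the largest column norm of $M_n$ tends to $0$.

\begin{thm}\label{thm:universal}
Assume $\sigma=\infty$. Then $\G_d(\mu)$ and $\W_d(\mu)$ contain all probability measures on $\R^d$. Moreover, for every $L>0$ and every positive continuous probability density $\rho$ on $\R^d$, some $L$-Lipschitz generator on $X$ has density exactly $\rho$.
\end{thm}

We have $\sigma=\infty$ whenever the support of $\mu$ is not an interval, since a non constant function can then have zero derivative on the support. The same holds for the one dimensional priors $|x|^ke^{-x^2/2}$ of \cite{Oriol} with $k\ge1$. Indeed, a function rising from $0$ to $1$ on $[\epsilon,1]$, linearly in $\log x$, has energy $O(1/\log(1/\epsilon))$ and variance bounded below. The limitation proved in \cite{Oriol} therefore disappears when infinitely many independent copies of these priors are used.

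The proof starts from the following lemma. The idea of applying the central limit theorem to a test function of the Poincar\'e inequality is taken from \cite{GRS}.

\begin{lem}\label{lem:clt}
For $0<s<\sigma$, the law $\mathcal N(0,s^2)$ belongs to $\W_1(\mu)$.
\end{lem}

\begin{proof}
Choose $g$ with $\Var_\mu(g)>s^2\int g'^2d\mu$. By approximation we may take $g'$ smooth with compact support. Normalise $g$ to have mean $0$ and variance $s^2$. Then $\int g'^2d\mu<a^2$ for some $a<1$. Put $S_n(x)=n^{-1/2}\sum_{i\le n}g(x_i)$ and $A_n=\{|\nabla S_n|\le a\}$. By the law of large numbers $\Pp(A_n)\to1$.

Fix $R>0$. For $x\in A_n$, $|x-y|\le2R$ and $n$ large, Taylor's formula gives
$$|S_n(x)-S_n(y)|\le\bigl(a+R\norm{g''}_\infty n^{-1/2}\bigr)|x-y|\le|x-y|.$$
So the truncation of $S_n$ to $[-R,R]$ is $1$-Lipschitz on $A_n$. Extend it from $A_n$ to a $1$-Lipschitz function $f_n:\R^n\to[-R,R]$. This function is within $o(1)$ in $L^2$ of the truncation of $S_n$, whose influences are at most $s^2/n$. Hence $\W_1(\mu)$ contains the law of the truncation of $sZ_1$. Let $R\to\infty$.
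\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
The laws of $h(Z_1)$ with $h:\R\to\R^d$ Lipschitz are weakly dense. Composing the functions of Lemma \ref{lem:clt} with $h(\cdot/s)$ for large $s$, we see that for every $\eta>0$ every law is a limit of laws of $\eta$-Lipschitz generators with vanishing influences. This proves the first statement. If the law is carried by a closed ball, we may project the generators onto this ball.

Below, each new generator uses a fresh block of coordinates, so they are all independent. Call a generator \emph{regular} if it is bounded and has a continuous density.

\textbf{Step 1.} We claim that for every positive continuous probability density $q$ and every $\eta>0$, some regular $\eta$-Lipschitz generator has density at most $(1+\eta)q$.

The characteristic function of $\arctan X_1$ has modulus at most $e^{-cs^2}$ for small $s$. So that of $\sum_ii^{-2}\arctan X_i$ is $O(e^{-c'\sqrt{|s|}})$, and this sum is a regular generator. Let $\zeta$ be a vector of $d$ independent copies of it, and let $\kappa_h$ be the density of $h\zeta$. Choose a continuous probability density $q_0\le(1+\eta/4)q$ supported in a ball. Since $q$ is bounded below on compact sets, for small $h$ we have $q_0*\kappa_h\le(1+\eta/2)q$, and $h\zeta$ is $\eta/2$-Lipschitz. Take an $\eta/2$-Lipschitz generator $Y_0$ with values in the ball. As its law tends to $q_0$, the density of $Y_0+h\zeta$ tends uniformly to $q_0*\kappa_h$, and its support stays in a fixed compact set. The claim follows.

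\textbf{Step 2.} We build regular generators $F_k$, with Lipschitz constants $0<L_k<L$ and densities $\rho_k\le(1+2^{-k})\rho$. Step 1 gives $F_1$. Given $F_k$, the function
$$q=2^k\bigl(\rho-(1-2^{-k})\rho_k\bigr)\ge2^{-k}\rho$$
is a positive continuous probability density. Let $Y$ be a regular $L_k$-Lipschitz generator with density $\rho_Y\le(1+2^{-k-2})q$, and let $K$ be a ball containing the values of $F_k$ and $Y$. Take an $\eta$-Lipschitz generator $\tau$ with values in $[0,1]$, where $L_{k+1}=L_k+\eta\diam K<L$, and set
$$F_{k+1}=(1-\tau)F_k+\tau Y.$$
This is an $L_{k+1}$-Lipschitz generator.

The density of $(1-s)F_k+sY$ at $y$ is continuous in $(s,y)\in[0,1]\times\R^d$, as one sees by conditioning on $Y$ for $s<1$ and on $F_k$ for $s>0$. It vanishes outside $K$. So $F_{k+1}$ is regular, and as the law of $\tau$ tends to the Bernoulli law of parameter $2^{-k}$, its density tends uniformly to
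$$(1-2^{-k})\rho_k+2^{-k}\rho_Y\le(1+2^{-k-2})\rho.$$
We can thus choose $\tau$ so that $\rho_{k+1}\le(1+2^{-k-1})\rho$ and $\E\min(1,|F_{k+1}-F_k|)\le2^{1-k}$. Then $F_k$ converges almost surely to an $L$-Lipschitz generator, and $\rho_k\to\rho$ in $L^1$.
\end{proof}

\section{Limitations through Gaussian limits}

In this section we come to the main result: when $\sigma$ is finite and the tails are short, Lemma \ref{lem:clt} accounts for everything that happens in high dimension.

\begin{definition}
The prior $\mu$ has \emph{short tails} if for every $\epsilon>0$ and both signs,
$$\lim_{b\to\infty}\frac{\Pp(\pm X_1>b+\epsilon)}{\Pp(\pm X_1>b)}=0,\qquad\text{with the convention }0/0=0.$$
\end{definition}

In the language of \cite{Balkema}, the residual life time at great age tends to zero. By a theorem of Gnedenko \cite{Gnedenko}, this is the condition under which the sample maximum and minimum, suitably centred, tend to $0$ in probability. It holds for all bounded priors and for the densities proportional to $e^{-|x|^p}$ with $p>1$.

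\begin{thm}\label{thm:main}
Assume $\sigma<\infty$. The following are equivalent.
\begin{itemize}
\item[(i)] $\mu$ has short tails.
\item[(ii)] For every $d$, $\G_d(\mu)$ is exactly the set of laws of $1$-Lipschitz generators on $(X,\sigma Z)$.
\item[(iii)] For every $d$, $\W_d(\mu)$ is exactly the set of laws of $1$-Lipschitz generators on $\sigma Z$.
\end{itemize}
\end{thm}

So the wide limits depend on a short tailed prior only through the number $\sigma$. For the uniform prior on $[-1,1]$, they are precisely the $\frac2\pi$-Lipschitz images of standard Gaussian noise. This constant lies strictly between the standard deviation $1/\sqrt3$, given by linear maps, and the constant $\sqrt{2/\pi}$, given by writing each coordinate as a function of a Gaussian.

We assume (i) for the rest of this section, and prove the converse implications in the next one. The plan is to show that small influences exclude jumps, then to identify the limit as a function of Gaussians, and finally to read its gradient from the variance created by resampling a random set of coordinates.

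Write $u=\sum_Bu_B$, with $u_B=\Delta_B\E_{B^c}u$, for the orthogonal Hoeffding decomposition, and $u^{\le D}=\sum_{|B|\le D}u_B$. If $u$ is real valued, $\mathcal C^1$ and $L$-Lipschitz, the Poincar\'e inequality in each coordinate gives
\begin{equation}\label{eq:total}
\Var(u)\le\sum_B|B|\,\norm{u_B}_2^2=\sum_i\Inf_i(u)\le\sigma^2\E|\nabla u|^2\le\sigma^2L^2 .
\end{equation}
In particular $\norm{u-u^{\le D}}_2^2\le\sigma^2L^2/D$. We call a sequence of $\mathcal C^1$ functions $u_n:\R^{N_n}\to\R$ \emph{admissible} if it is uniformly Lipschitz, bounded in $L^2$, and $\max_i\Inf_i(u_n)\to0$.

The next lemma is the only place where short tails are used.

\begin{lem}\label{lem:partition}
For every $\delta>0$ there is a finite partition of $\R$ whose conditional expectation $\Pi$ under $\mu$ satisfies $\int(u-\Pi u)^4d\mu\le\delta\int u'^2d\mu$ for all $1$-Lipschitz $u$ of class $\mathcal C^1$.
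\end{lem}

\begin{proof}
Fix $\eta>0$. Choose $b>1$ so that, for both signs and all $s\ge b-1$,
$$\Pp(\pm X_1>s)\le\tfrac12,\qquad \Pp(\pm X_1>s+\eta)\le\tfrac12\Pp(\pm X_1>s).$$
Cut $[-b,b]$ into intervals of length at most $\eta$ and add the two remaining half-lines. On $[-b,b]$ we have $|u-\Pi u|\le\eta$, so this part of the integral is at most $\eta^2\Var_\mu(u)\le\eta^2\sigma^2\int u'^2d\mu$.

Let $\kappa:\R\to[0,1]$ be continuous, equal to $0$ before $b-1$ and to $1$ after $b$, and put $w(x)=\int_{-\infty}^x\kappa|u'|$. Since $w$ vanishes with probability at least $1/2$,
$$\E w^2\le2\Var_\mu(w)\le2\sigma^2\int u'^2d\mu.$$
Since $w$ is non decreasing and $1$-Lipschitz, $\Pp(w>s+\eta)\le\frac12\Pp(w>s)$ for all $s\ge0$. So, with a numerical constant $C$,
$$\E w^4\le\eta^2\E w^2+C\eta^4\Pp(w>\eta)\le(1+C)\eta^2\E w^2.$$
On $(b,\infty)$ we have $|u-u(b)|\le w$, so this half-line contributes at most $16\E w^4$. The other one is treated in the same way. Take $\eta$ small.
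\end{proof}

For $u$ with values in a Hilbert space, set
$$Q_A(u)=\E\Bigl[\bigl(\E_{A^c}|\Delta_Au|^2\bigr)^2\Bigr],\qquad Tu=\sum_B2^{-|B|}u_B.$$
Thus $T$ is the product of the operators $T_i=\E_{\{i\}}+\frac12\Delta_i$, and $Q_A^{1/4}$ is a semi-norm. By orthogonality $\E_{A^c}|\Delta_Au|^2=\sum_{B\supset A}\E_{A^c}|u_B|^2$, so for any real numbers $m_B$,
\begin{equation}\label{eq:mult}
Q_A\Bigl(\sum_Bm_Bu_B\Bigr)\le\max_B|m_B|^4\,Q_A(u).
\end{equation}
The first inequality below is a form of the global hypercontractive inequality of \cite{KLLM}.

\begin{lem}\label{lem:fourth}
Let $u\in L^4$ depend on finitely many coordinates. Then $\norm{Tu}_4^4\le\sum_AQ_A(u)$. If $u$ is real valued, then also $\sum_AQ_A(Tu)\le C\norm u_4^4$ with a numerical constant $C$.
\end{lem}

\begin{proof}
For a fixed vector $a$ and a centred random vector $b$, expanding gives
$$\E|a+b/2|^4\le|a|^4+\tfrac32|a|^2\E|b|^2+\tfrac12|a|\E|b|^3+\tfrac1{16}\E|b|^4\le(|a|^2+\E|b|^2)^2+\E|b|^4.$$
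Writing $T=T_1T'$ and applying this in the first coordinate,
$$\norm{Tu}_4^4\le\E\bigl[(\E_{\{1\}}|T'u|^2)^2\bigr]+\norm{T'\Delta_1u}_4^4.$$
We use induction on the number of coordinates. In the first term, regard $u$ as a function of the other coordinates with values in the $L^2$ space of $x_1$. This gives the bound $\sum_{A\not\ni1}Q_A(u)$. In the second term, freeze $x_1$. This gives $\sum_{A\ni1}Q_A(u)$.

For the second inequality, consider the sublinear map sending $u$ to the function $(A,x)\mapsto(\E_{A^c}|\Delta_ATu|^2)^{1/2}$, with the counting measure on $A$. It is a contraction on $L^\infty$, because $T_i$ and $\Delta_iT_i=\Delta_i/2$ are. It is a contraction on $L^2$, because
\begin{equation}\label{eq:L2}
\sum_A\norm{\Delta_ATu}_2^2=\sum_B2^{-|B|}\norm{u_B}_2^2.
\end{equation}
By Marcinkiewicz interpolation it is bounded on $L^4$.
\end{proof}

Let $(e_j)$ be an orthonormal basis of the centred functions of $L^2(\mu)$, and let $G=(G_{ij})$ be independent standard Gaussians, independent of $X$. Expand $u$ in products of the $e_j(X_i)$ over distinct coordinates $i$, and denote by $u^{[B]}$ the result of replacing $e_j(X_i)$ by $G_{ij}$ for all $i\in B$. This is an $L^2$ isometry. When all coordinates are replaced we write $\tilde u(G)$. The components of degree $p$ are then sent into the $p$-th Wiener chaos.

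We will use Gaussian hypercontractivity: on the sum of the chaoses of order at most $D$ the $L^p$ norms, $2\le p<\infty$, are equivalent, and $\norm\cdot_4^4\le9^D\norm\cdot_2^4$.

\begin{lem}\label{lem:jumps}
Let $(u_n)$ be admissible, $D\ge1$ and $g_n=u_n^{\le D}$. Then
$$\sum_i\max_B\norm{(\Delta_ig_n)^{[B]}}_4^4\longrightarrow0.$$
\end{lem}

\begin{proof}
We drop the index $n$ and assume that $u$ is $1$-Lipschitz. By hypercontractivity in the Gaussian coordinates, then Jensen's inequality,
$$\norm{(\Delta_ig)^{[B]}}_4^4\le9^D\,\E\bigl[(\E_{B\setminus\{i\}}|\Delta_ig|^2)^2\bigr].$$
Freeze $x_i$, and regard $\Delta_ig$ as a function of the coordinates outside $B\cup\{i\}$, with values in the $L^2$ space of those in $B\setminus\{i\}$. It has degree at most $D$, so it is the image under $T$ of a function whose components are multiplied by at most $2^D$. By Lemma \ref{lem:fourth} and \eqref{eq:mult}, the last expectation is at most $16^D\sum_{A\ni i}Q_A(g)$. Now $Q_A(g)=0$ for $|A|>D$, and $Q_A(g)\le16^DQ_A(Tu)$ by \eqref{eq:mult}. So it suffices to show
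\begin{equation}\label{eq:goal}
\sum_{1\le|A|\le D}Q_A(Tu)\longrightarrow0.
\end{equation}

Take $\delta$ and $\Pi$ as in Lemma \ref{lem:partition}. Let $\Pi_j$ act on coordinate $j$ and put $\Pi_A=\prod_{j\in A}\Pi_j$. These operators commute with $T$ and the $\Delta_i$, and by Jensen's inequality $\Pi_j$ does not increase $Q_A$ for $j\in A$. Telescoping $\mathrm{Id}-\Pi_A$, we get for $|A|\le D$
$$Q_A(Tu)\le(D+1)^3\Bigl(Q_A(\Pi_ATu)+\sum_{j\in A}Q_A\bigl(T(u-\Pi_ju)\bigr)\Bigr).$$
By Lemmas \ref{lem:fourth} and \ref{lem:partition},
\begin{equation}\label{eq:rough}
\sum_A\sum_{j\in A}Q_A\bigl(T(u-\Pi_ju)\bigr)\le C\sum_j\norm{u-\Pi_ju}_4^4\le C\delta\,\E|\nabla u|^2\le C\delta.
\end{equation}
Let $\beta$ be the least positive mass of a cell of the partition. The function $\E_{A^c}|\Delta_A\Pi_ATu|^2$ is constant on products of cells, which have mass zero or at least $\beta^D$. So $Q_A(\Pi_ATu)\le\beta^{-D}\norm{\Delta_ATu}_2^4$. Since $\norm{\Delta_ATu}_2^2\le\Inf_i(u)$ for $i\in A$, \eqref{eq:L2} gives
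$$\sum_{1\le|A|\le D}Q_A(\Pi_ATu)\le\beta^{-D}\norm u_2^2\max_i\Inf_i(u)\longrightarrow0.$$
As $\delta$ is arbitrary, \eqref{eq:goal} follows.
\end{proof}

The law of a function does not determine its gradient, so we follow several correlated copies at once. Fix $t\in(0,1)$. Let $S$ be a random set containing each index independently with probability $t$, independent of $X$. The \emph{replicas} $X^1,X^2,\dots$ agree with $X$ outside $S$ and are resampled independently on $S$. Given integers $p_j\ge1$, define Gaussian replicas by
$$Z^l_j=\sqrt{r_j}\,Z_j+\sqrt{1-r_j}\,\hat Z^l_j,\qquad r_j=(1-t)^{p_j},$$
where the $\hat Z^l$ are independent copies of $Z$. To avoid repeated extraction of subsequences, we take limits along a fixed free ultrafilter $\omega$ on $\N$.

\begin{lem}\label{lem:limit}
Let $(u_n^a)_n$, $a\in\N$, be admissible sequences on the same spaces $\R^{N_n}$. There are integers $p_j\ge1$ and square integrable functions $U^a$ of $Z$ such that, for every $t$, the finite dimensional laws of $(u_n^a(X^l))_{a,l}$ converge along $\omega$ to those of $(U^a(Z^l))_{a,l}$.
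\end{lem}

\begin{proof}
\textbf{Step 1: Gaussian inputs.} This is Lindeberg's replacement method, as in \cite{MOO}. Put $G^l=\sqrt{1-t}\,G+\sqrt t\,\hat G^l$, with independent copies $\hat G^l$ of $G$. The blocks $(e_j(X_i^l))_{j,l}$ are independent as $i$ varies, and they have the same means and covariances as the blocks $(G^l_{ij})_{j,l}$.

Consider finitely many $a$ and $l$, the truncations $g_n^a=(u_n^a)^{\le D}$, and a smooth compactly supported test function of the values $g_n^a(X^l)$. Replace the blocks one at a time. Block $i$ enters only through the terms $\Delta_ig_n^a$, which are linear in it. So in Taylor's formula the terms of order at most two have the same expectation before and after the replacement. The total error is at most a constant times
$$\sum_{a,i}\max_B\norm{(\Delta_ig_n^a)^{[B]}}_3^3\le\sum_a\Bigl(\sum_i\Inf_i(u_n^a)\Bigr)^{1/2}\Bigl(\sum_i\max_B\norm{(\Delta_ig_n^a)^{[B]}}_4^4\Bigr)^{1/2},$$
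which tends to $0$ by \eqref{eq:total} and Lemma \ref{lem:jumps}. The truncation error is $O(D^{-1/2})$ in $L^2$, uniformly in $n$. It is therefore enough to find the limit of $(\tilde u_n^a(G^l))_{a,l}$.

\textbf{Step 2: the limiting Gaussian variables.} We split each chaos into products and nearly Gaussian elements, an idea used in \cite{DeServedio} and \cite{HMP}. Let $J_p$ be the projection on the $p$-th Wiener chaos. Let $H_p$ be the ultrapower of this chaos, that is, the Hilbert space of its $L^2$-bounded sequences with inner product $\lim_\omega\E h_nh_n'$, modulo null sequences. Let $P_p\subset H_p$ be the orthogonal complement of all the sequences $J_p(h_nh_n')$ with $h\in H_q$, $h'\in H_{p-q}$ and $0<q<p$. In particular $P_1=H_1$.

Let $z\in P_p$, and write $z_n$ as a multiple Wiener integral with symmetric kernel $\kappa_n$. Orthogonality says that $\langle\kappa_n,\alpha_n\otimes\alpha_n'\rangle\to0$ along $\omega$ for all bounded sequences of kernels of orders $q$ and $p-q$. So the operator norm of $\kappa_n$, seen as a matrix with $q$ row indices and $p-q$ column indices, tends to $0$. The norm of the contraction $\kappa_n\otimes_q\kappa_n$ is at most this operator norm times $\norm{\kappa_n}$, so it tends to $0$ as well.

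We use the following theorem (\cite{NP}, \cite{PT}). A sequence of vectors of multiple Wiener integrals of fixed orders converges in law to a centred Gaussian vector if its covariance matrices converge and, for each component of order $p$, the contractions $\kappa_n\otimes_q\kappa_n$ with $0<q<p$ tend to $0$. By extraction of subsequences, it also holds along $\omega$. For $z_n,z_n'$ in the $p$-th chaos and $l\ne l'$, we have $\E z_n(G^l)z_n'(G^{l'})=(1-t)^p\E z_nz_n'$. Hence, for any orthonormal family of elements $z^j\in P_{p_j}$,
\begin{equation}\label{eq:prim}
(z^j_n(G^l))_{j,l}\longrightarrow(Z_j^l)_{j,l}
\end{equation}
in finite dimensional law along $\omega$. By hypercontractivity all moments converge too.

\textbf{Step 3: these variables generate everything.} Give weight $q$ to the elements of $P_q$. We show by induction on $p$ that every element of $H_p$ can be approximated, for the semi-norm $\lim_\omega\norm\cdot_2$, by polynomials of weight at most $p$ in elements of $P_1,\dots,P_p$. By the definition of $P_p$ it is enough to treat
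$$J_p(hh')=hh'-\sum_{q<p}J_q(hh').$$
The term $q=0$ is a constant along $\omega$. The induction hypothesis applies to the other terms of the sum, to $h$ and to $h'$. The approximations of $h$ and $h'$ hold in $L^4$ by hypercontractivity, so their product approximates $hh'$ in $L^2$. This completes the induction.

By \eqref{eq:total}, each sequence $\tilde u^a$ is thus a limit of polynomials in elements of the $P_p$. Only countably many such elements occur. Orthonormalise them within each $P_p$ to get a family $(z^j)$. By the convergence of moments in \eqref{eq:prim}, the polynomials approximating $\tilde u^a$, evaluated at $Z$, form a Cauchy sequence in $L^2$. Its limit $U^a$ has the required property, again by \eqref{eq:prim}. If the family $(z^j)$ is finite, set $p_j=1$ for the unused indices.
\end{proof}

For a square integrable function $U$ of $Z$, let $U_m=\E[U\mid Z_1,\dots,Z_m]$ and define the smooth function
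$$M_{t,m}U(z)=\E\,U_m\Bigl(\bigl(\sqrt{r_j}\,z_j+\sqrt{1-r_j}\,\hat Z^1_j\bigr)_{j\le m}\Bigr),\qquad z\in\R^m.$$
It tends to $U$ in $L^2$ when $t\to0$ and then $m\to\infty$. The next lemma carries the Lipschitz bound to the limit with the exact constant. The auxiliary function $v_n$ will be the part of the gradient spent on the influential coordinates.

\begin{lem}\label{lem:gradient}
Let $(u_n)$ and $(v_n)$ be two of the sequences in Lemma \ref{lem:limit}, with limits $U$ and $V$. If $v_n^2+|\nabla u_n|^2\le1$ everywhere, then for all $t$ and $m$,
$$(M_{t,m}V)^2+\sigma^{-2}|\nabla M_{t,m}U|^2\le1\quad\text{on }\R^m.$$
\end{lem}

\begin{proof}
We first show that for every admissible sequence $(w_n)$,
\begin{equation}\label{eq:cont}
\max_i|\E_{S\cup\{i\}}w_n-\E_Sw_n|=\max_i|\E_S\Delta_iw_n|\longrightarrow0\quad\text{in probability.}
\end{equation}
For the part $w_n^{\le D}$, the fourth moment of this maximum is at most $\sum_i\norm{\Delta_iw_n^{\le D}}_4^4$, which tends to $0$ by Lemma \ref{lem:jumps}. For the remainder, the second moment is at most $\sum_{|B|>D}|B|(1-t)^{|B|}\norm{(w_n)_B}_2^2$, which is $O((1-t)^D)$ uniformly in $n$ by \eqref{eq:total}. This proves \eqref{eq:cont}.

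Assume for now that the $u_n$ are uniformly bounded. Put
$$\Lambda_n(S)=(\E_Sv_n)^2+\frac{\E_Su_n^2-(\E_Su_n)^2}{\sigma^2t},\qquad\psi_n(S)=\min\bigl(1,(\Lambda_n(S)-1)_+\bigr).$$
These quantities do not depend on the coordinates in $S$. Apply Jensen's inequality and \eqref{eq:total} in these coordinates. Then use that $S$, conditioned to contain $i$, has the law of $S\cup\{i\}$. We obtain
\begin{align*}
\E[\psi_n(S)\Lambda_n(S)]&\le\E[\psi_n(S)v_n^2]+\frac1t\sum_i\E\bigl[1_{i\in S}\,\psi_n(S)(\partial_iu_n)^2\bigr]\\
&=\E[\psi_n(S)v_n^2]+\sum_i\E\bigl[\psi_n(S\cup\{i\})(\partial_iu_n)^2\bigr]\\
&\le\E\psi_n(S)+\E\max_i|\psi_n(S\cup\{i\})-\psi_n(S)|.
\end{align*}
The last line uses the pointwise bound $v_n^2+|\nabla u_n|^2\le1$. The final term tends to $0$, by \eqref{eq:cont} applied to the bounded admissible sequences $u_n$, $u_n^2$ and $v_n$. So $\E[\psi_n(S)(\Lambda_n(S)-1)]\to0$, which forces $(\Lambda_n(S)-1)_+\to0$ in probability.

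The replicas $X^l$ are i.i.d.\ given $S$ and the coordinates outside $S$, and the $Z^l$ are i.i.d.\ given $Z$. Conditional means of bounded functions are thus approximated by averages over finitely many replicas, uniformly in $n$. So Lemma \ref{lem:limit} gives the limit in law of $\Lambda_n(S)$, and
\begin{equation}\label{eq:var}
\E[V(Z^1)\mid Z]^2+\frac{\Var(U(Z^1)\mid Z)}{\sigma^2t}\le1\quad\text{almost surely.}
\end{equation}
For unbounded $u_n$, apply this to $R\tanh(u_n/R)$ and let $R\to\infty$.

By Bessel's inequality, the conditional variance in \eqref{eq:var} is at least $\sum_{j\le m}\E[U(Z^1)\hat Z^1_j\mid Z]^2$. Conditioning on $Z_1,\dots,Z_m$ and using Jensen's inequality,
$$(M_{t,m}V)^2+\frac1{\sigma^2t}\sum_{j\le m}\E[U(Z^1)\hat Z_j^1\mid Z_1,\dots,Z_m]^2\le1.$$
Differentiating the Gaussian kernel gives
\begin{equation}\label{eq:mehler}
\partial_jM_{t,m}U=\sqrt{\frac{r_j}{1-r_j}}\;\E[U(Z^1)\hat Z^1_j\mid Z_1,\dots,Z_m].
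\end{equation}
Since $p_j\ge1$, we have $r_j/(1-r_j)\le1/t$. The inequality of the lemma follows almost everywhere, hence everywhere by continuity.
\end{proof}

We can now assemble the proof.

\begin{proof}[Proof of Theorem \ref{thm:main}, (i) implies (ii) and (iii)]
Take a $1$-Lipschitz function of finitely many coordinates of $(X,\sigma Z)$, and replace each $\sigma Z_j$ by the approximations of Lemma \ref{lem:clt}, on disjoint blocks of fresh coordinates. The result is $1$-Lipschitz, and its influences vanish if the function involves only $\sigma Z$. As $\G_d(\mu)$ and $\W_d(\mu)$ are closed, they contain the laws listed in (ii) and (iii). We prove the reverse inclusions.

\textbf{Influential coordinates.} Let the laws of $f_n$ converge to $\nu\in\G_d(\mu)$. After mollification the $f_n$ are smooth, and after adding unused coordinates $N_n\to\infty$. By \eqref{eq:total} and tightness, the $f_n$ are bounded in $L^2$. Order the coordinates by decreasing influence, so that $\Inf_i(f_n)\le d\sigma^2/i$. Pass to a subsequence along which $\Inf_i(f_n)\to c_i$ for every $i$. Then $\epsilon_k=\sum_{i>k}c_i$ tends to $0$. Choose $K_n<N_n$ tending to infinity so slowly that $\sum_{i\le K_n}|\Inf_i(f_n)-c_i|\to0$.

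Let $y$ denote the coordinates after $K_n$. For $k\le K_n$, let $f_{n,k}(x,y)$, $x\in\R^k$, be obtained from $f_n$ by integrating the coordinates $k+1,\dots,K_n$. This map is $1$-Lipschitz, and
\begin{equation}\label{eq:junta}
\limsup_n\norm{f_n-f_{n,k}}_2^2\le\epsilon_k.
\end{equation}
Since $\sigma<\infty$, the support $I$ of $\mu$ is an interval. For $i>K_n$, the function $x\mapsto\norm{\Delta_if_{n,k}(x,\cdot)}_2$ is $1$-Lipschitz and has mean square at most $d\sigma^2/K_n$. Every ball centred in $I^k$ has positive mass, so this function tends to $0$ uniformly in $i$ and locally uniformly on $I^k$. Thus, for $x\in I^k$, the components of $f_{n,k}(x,\cdot)$ are admissible sequences in the variable $y$. For $x\ne x'$ in $I^k$ and a unit vector $e\in\R^d$, so are
\begin{equation}\label{eq:uv}
u_n=\int_0^1\langle e,f_{n,k}(x+s(x'-x),\cdot)\rangle\,ds,\qquad v_n=\frac{\langle e,f_{n,k}(x',\cdot)-f_{n,k}(x,\cdot)\rangle}{|x'-x|}.
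\end{equation}
The gradient of $\langle e,f_{n,k}\rangle$ has norm at most $1$, so Jensen's inequality gives $v_n^2+|\nabla u_n|^2\le1$.

\textbf{The limit.} Apply Lemma \ref{lem:limit} to all these sequences, for all $k$, with $x$, $x'$ and $e$ in countable dense sets. Call $F_k(x,Z)$ the limit of $f_{n,k}(x,\cdot)$. Closed relations between the sequences pass to their joint limit in law. So almost surely $F_k(\cdot,Z)$ is $1$-Lipschitz and extends to $I^k$, and the limits of the sequences \eqref{eq:uv} are given by the same formulas in terms of $F_k$.

The first $k$ coordinates are independent of $y$. Approximating them by variables with finitely many values in the dense set, we see that the random vectors $f_{n,k}$ converge in law along $\omega$, jointly in $k$, to $F_k(X_1,\dots,X_k,Z)$. By \eqref{eq:junta} and Fatou's lemma, these limits form a Cauchy sequence in $L^2$. Its limit $F$ has law $\nu$, again by \eqref{eq:junta}.

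\textbf{The Lipschitz bound.} Fix $k$, $t$ and $m$, and put $\Phi(x,z)=M_{t,m}[F_k(x,\cdot)](z)$ on $I^k\times\R^m$. This map is $1$-Lipschitz in $x$, and by \eqref{eq:mehler} its derivative in $z$ is jointly continuous. In particular it is locally Lipschitz. Lemma \ref{lem:gradient} gives
$$\frac{\langle e,\Phi(x',z)-\Phi(x,z)\rangle^2}{|x'-x|^2}+\frac1{\sigma^2}\Bigl|\int_0^1\nabla_z\langle e,\Phi(x+s(x'-x),z)\rangle\,ds\Bigr|^2\le1,$$
and by continuity this holds for all $x\ne x'$, $z$ and $e$. At an interior point where $\Phi$ is differentiable, let $x'$ tend to $x$ from an arbitrary direction. We get
$$|\nabla_x\langle e,\Phi\rangle|^2+\sigma^{-2}|\nabla_z\langle e,\Phi\rangle|^2\le1.$$
By Rademacher's theorem and the convexity of $I^k\times\R^m$, the map $\Phi$ is a $1$-Lipschitz function of $(x,\sigma z)$. It extends to $\R^{k+m}$ by projecting $x$ onto $I^k$. Letting $t\to0$, then $m\to\infty$, then $k\to\infty$, these maps converge to $F$ in $L^2$. So $F$ is a $1$-Lipschitz generator on $(X,\sigma Z)$, which proves (ii).

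If $\nu\in\W_d(\mu)$, the sequences $u_n=\langle e,f_n\rangle$ are themselves admissible. The same argument with $K_n=k=0$ and $v_n=0$ gives a generator on $\sigma Z$ alone, which proves (iii).
\end{proof}

\section{Sharpness through Extreme Value Theory}

In this section we show that without short tails the largest latent coordinate produces limits which are not of the above form. We then answer the question of \cite{Oriol}.

\begin{proof}[Proof of Theorem \ref{thm:main}, (ii) or (iii) implies (i)]
Suppose that (i) fails, say for the right tail. There are $\epsilon,c>0$ and $b_n\to\infty$ such that $\pi_n=\Pp(X_1>b_n)>0$ and $\Pp(X_1>b_n+\epsilon)\ge c\pi_n$. For $\theta\in(0,1]$, take $N_n=\lceil\theta/\pi_n\rceil$ coordinates and put $h_i=\min(\epsilon,(x_i-b_n)_+)$.

\textbf{Failure of (iii).} The function $\max_ih_i$ is $1$-Lipschitz, with influences at most $\epsilon^2\pi_n$. A subsequential limit $\nu\in\W_1(\mu)$ of its laws satisfies $\nu((0,\infty))\le\theta$ and $\nu(\{\epsilon\})\ge1-e^{-c\theta}$.

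The Gaussian isoperimetric inequality \cite{Borell} states that the $r$-neighbourhood of a set of standard Gaussian measure $\Psi(a)$ has measure at least $\Psi(a+r)$. If $\nu$ were the law of a $1$-Lipschitz generator on $\sigma Z$, applying it to the approximating functions would give
$$\Psi^{-1}(\theta)-\Psi^{-1}(1-e^{-c\theta})\ge\epsilon/\sigma.$$
The left side tends to $0$ with $\theta$, which is a contradiction.

\textbf{Failure of (ii).} Take $\theta=1$. Let $\mathcal K$ be a Cantor subset of the unit circle with its natural probability measure $\lambda$. Its Rademacher functions $\chi_j:\mathcal K\to\{-1,1\}$ are continuous and orthonormal. Choose points $w_1,\dots,w_{N_n}$ of $\mathcal K$ whose empirical measures tend to $\lambda$, and put
$$f_n=\frac12\sum_i\Bigl(h_i-\max_{j\ne i}h_j\Bigr)_+w_i.$$
At each point at most one term is non zero, and $f_n$ is $1$-Lipschitz. The probability that $|f_n|=\epsilon/2$ is at least $c/e-o(1)$. By exchangeability, a subsequential limit $\nu\in\G_2(\mu)$ is the law of $Rw$, where $w$ has law $\lambda$, and $R\in[0,\epsilon/2]$ is independent of $w$ and not identically zero.

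Suppose that $\nu$ is the law of a $1$-Lipschitz generator $F$ on $(X,\sigma Z)$. The variables $F_j=|F|\chi_j(F/|F|)$, set to $0$ where $F=0$, are orthogonal and have the same positive norm. We reach a contradiction by showing that they form a precompact subset of $L^2$.

List the coordinates of $(X,\sigma Z)$ in one sequence. Each has an interval as support and satisfies the Poincar\'e inequality with constant $\sigma^2$. Write $F$ as an almost sure limit of smooth $1$-Lipschitz maps. Fix $k$. By Fubini's theorem and equicontinuity, for almost every value of the later coordinates the convergence holds on the whole support of the first $k$. There $F$ is $1$-Lipschitz, with values in the cone over $\mathcal K$. Along a segment, the direction of $F$ is constant on each interval where $F\ne0$, because $\mathcal K$ is totally disconnected. So the increment of $F_j$ along a segment is at most the length of the curve traced by $F$. This has two consequences.

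First, the conditional expectations of the $F_j$ given the first $k$ coordinates are uniformly bounded and $1$-Lipschitz. By the Arzel\`a--Ascoli theorem they are precompact in $L^2$.

Second, $\Inf_i(F_j)\le a_i$, where $2a_i$ is the mean square length of the curve traced by $F$ when coordinate $i$ moves to an independent copy. For a smooth $1$-Lipschitz map $f$ into $\R^2$, the Poincar\'e inequality applied to arc length gives $\sum_ia_i\le\sigma^2\sum_i\E|\partial_if|^2\le2\sigma^2$. Length is lower semicontinuous, so by Fatou's lemma this bound holds for $F$. Hence each $F_j$ is within $(\sum_{i>k}a_i)^{1/2}$ in $L^2$ of its conditional expectation, and this quantity tends to $0$ as $k\to\infty$. Precompactness follows.
\end{proof}

Both examples rest on a macroscopic jump of the output when one coordinate is resampled. For wide limits this is the only obstruction. If $\sigma<\infty$ and $\sum_i\norm{\Delta_if_n}_4^4\to0$, then the limit law is that of a $1$-Lipschitz generator on $\sigma Z$, whatever the tails of $\mu$. Indeed this condition passes to Lipschitz functions of $f_n$, and with the trivial partition it makes the second expression in \eqref{eq:rough} tend to $0$. The proof of (iii) then applies without Lemma \ref{lem:partition}.

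\begin{cor}
For every prior $\mu$, exactly one of the following holds.
\begin{itemize}
\item[-] $\sigma<\infty$, and every law in $\G_1(\mu)\cap\D(\mathcal H_\xi)$ has $\xi\le0$.
\item[-] $\sigma=\infty$, and for every $\xi>0$ some $1$-Lipschitz generator on $X$ has its law in $\D(\mathcal H_\xi)$.
\end{itemize}
\end{cor}

\begin{proof}
If $\sigma<\infty$, a $1$-Lipschitz function deviates from its median by more than $r$ with probability at most $Ce^{-cr/\sigma}$, in every dimension and with numerical constants (\cite{GromovMilman}, see \cite[Theorem 1.7]{GRS}). So the laws in $\G_1(\mu)$ have moments of all orders, which excludes $\xi>0$. If $\sigma=\infty$, apply Theorem \ref{thm:universal} to the Student density with $1/\xi$ degrees of freedom.
\end{proof}

\section{Conclusion and future work}

Once the latent dimension is free, no thickness of tail is required to simulate heavy tails. A prior can do so exactly when it has no Poincar\'e inequality, and it can then approach every distribution. For a short tailed prior with a Poincar\'e inequality, the limits of Lipschitz generators are completely described: the influential coordinates remain, and all the others are replaced by Gaussian noise of variance $\sigma^2$.

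Two questions are left open. When $\sigma$ is finite and the tails are not short, we have shown that the Gaussian description fails, but we have not classified the limits. The examples above suggest that a marked Poisson process of extremes must be added to the noise. Also, our proofs give no rates. It would be useful to bound the latent dimension and the network size needed in Theorem \ref{thm:universal}, and to know whether bounded universal priors avoid the training instabilities that \cite{Oriol} reports for heavy tailed ones.

\end{document}
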